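\documentclass[conference,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{example}{Example}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\DeclareMathOperator{\vol}{Vol}

\begin{document}

\title{Two Alphabet Sizes Can Make Multichannel\\Tree-Decodable Codes Suboptimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tuple of channel alphabet sizes is above tree line if, for some source, the best tree-decodable code is longer than the best prefix code.
Yin, Wong, Tahernia and Lai gave a sufficient condition in terms of the multiplicative relations among the sizes, and left its necessity, possibly after a relaxation, open.
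We show that no condition on these relations alone is both necessary and sufficient.
Their condition needs three distinct sizes, but two are enough: if $p$ and $q$ are not powers of a common integer, then $2^{pq+3}$ channels of each size are above tree line.
In the other direction, if $q$ is a prime power, then any number of $p$-ary channels together with at most $q$ channels of size $q$ are below tree line.
This bound is exact for $(p,q)=(2,3)$: a system of at least $32$ binary channels and $t$ ternary channels is below tree line if and only if $t\le 3$.
We also deduce that every tuple whose sizes are not all powers of one integer is above tree line once its channels are repeated often enough.
\end{abstract}

\section{Introduction}

On a single channel, every prefix code is the set of leaves of a tree, and Huffman's procedure \cite{huffman} finds an optimal one.
Yao and Yeung \cite{yao} extended prefix codes to several parallel channels.
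Two-channel prefix codes still have decoding trees \cite{multihuff}, but three-channel ones may not \cite{yao}.
Since the multichannel Huffman procedure \cite{multihuff} optimizes over trees only, one would like to know when this restriction costs nothing.

It costs nothing when all the alphabets have the same size \cite{yao}.
Yin, Wong, Tahernia and Lai \cite{source} found the first cases where it does cost something, and called such tuples of sizes \emph{above tree line}.
Their sufficient condition, $t$-separability for some $t\ge3$, is a statement about the ways in which a product of sizes can be rewritten as another product.
They proposed, as future work, to prove that this condition or a relaxation of it is necessary.

Separability requires at least three sizes that are not products of the others.
The basic undecided case is therefore that of two sizes, say many binary channels and many ternary channels.
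The known results suggest that trees are optimal here.
Channels of one size can be merged without loss when no other size is present, and after merging each size only two channels would remain.

In this work, we show that this expectation is false, and that the tree line depends on how many channels there are compared with the sizes themselves.
\begin{itemize}
\item If $p$ and $q$ are not powers of a common integer, then $2^{pq+3}$ channels of each size are above tree line (Theorem~\ref{thm:many}).
\item If $q$ is a prime power, then any number of $p$-ary channels and at most $q$ channels of size $q$ are below tree line. Theorem~\ref{thm:few} states this for all $q$, with a smaller bound when $q$ is not a prime power.
\item With at least $32$ binary channels, three ternary channels are below tree line and four are above it (Theorem~\ref{thm:ternary}).
\end{itemize}
In particular, $32$ binary and four ternary channels are above tree line, while $32$ binary and four $5$-ary channels are below it.
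These two tuples satisfy exactly the same multiplicative relations, so no criterion based on such relations can locate the tree line.
We do not classify all tuples; Section~\ref{sec:end} lists what remains.

Our codes are obtained from sets that are signed sums of blocks but have a size that no tree can leave over.
This reverses, for higher-dimensional blocks, the conclusion of the Lam--Leung theorem on vanishing sums of roots of unity \cite{lamleung}.
To pass from a signed sum to an actual code we adapt the method of Gruslys, Leader, Tan and Tomon \cite{glt,gltomon}, who turn weak partitions into true ones by adding dimensions.
The positive result uses the $(0,s)$-sequences of Faure \cite{faure} and Niederreiter \cite{niederreiter}.
We prove the forms of both tools that we need.

\section{Preliminaries}

Let $\NN=\{0,1,\dots\}$ and $\ZZ_q=\{0,\dots,q-1\}$.
The empty string is $\epsilon$.
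We write $1_A$ for the indicator function of a set $A$, and $[\mathcal S]$ for the number that is $1$ if the statement $\mathcal S$ holds and $0$ otherwise.
In a tuple, $p^{\times s}$ stands for $s$ entries equal to $p$.
Integers $p,q\ge2$ are \emph{independent} if they are not powers of a common integer.
Equivalently, $p^aq^b$ determines $(a,b)$.

\subsection{Multichannel Prefix Codes}

Let $Q=(q_i)_{i\in\ZZ_n}$ with all $q_i\ge2$.
A $Q$-ary \emph{word} is an $n$-tuple of finite strings, the $i$-th of which is over $\ZZ_{q_i}$.
Two words are \emph{prefix-free} if, in some channel, neither of their strings is a prefix of the other.
A \emph{prefix code} is a finite set of pairwise prefix-free words.

If the strings of $\mathbf c$ have lengths $\ell_i$, its \emph{weight} is $\|\mathbf c\|=\prod_i q_i^{\ell_i}$ and its \emph{descriptive length} is $\ln\|\mathbf c\|$.
A code is optimal in its class for a finite source with positive probabilities if it minimizes the expected descriptive length.
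We use two standard facts \cite{yao,packing}.

\noindent\textbf{Kraft Inequality:} Every prefix code satisfies $\sum_{\mathbf c}\|\mathbf c\|^{-1}\le1$.
The code is \emph{complete} if equality holds.

\noindent\textbf{Entropy Bound:} The expected descriptive length of a prefix code is at least the entropy of the source.
Equality holds if and only if each codeword $\mathbf c$ has probability $\|\mathbf c\|^{-1}$.

\begin{definition}[Tree-Decodable Code \cite{yao}]
In a \emph{decoding tree}, every internal node is assigned a channel $i$ and has at most $q_i$ children, labelled by distinct symbols of that channel.
We call $q_i$ the \emph{arity} of the node.
The words spelled by the paths from the root to the leaves form a \emph{tree-decodable code}.
The tree is \emph{full} if every internal node has as many children as its arity.
\end{definition}

A tree-decodable code is a prefix code, and the weight of a leaf is the product of the arities above it.

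\begin{definition}[Tree Line \cite{source}]
The tuple $Q$ is \emph{above tree line} if, for some source, an optimal tree-decodable code is not an optimal prefix code.
Otherwise $Q$ is \emph{below tree line}.
\end{definition}

\begin{definition}[Irreducible Size]
A size occurring in $Q$ is \emph{irreducible} if it is not a product of two or more sizes occurring in $Q$, with repetition allowed.
\end{definition}

Every size is a product of irreducible ones.
The next lemma lets us forget sources and compare multisets of weights.

\begin{lemma}\label{lem:weights}
\begin{enumerate}
\item If every $Q$-ary prefix code has the same multiset of weights as some tree-decodable code, then $Q$ is below tree line.
\item If some complete $Q$-ary prefix code has a multiset of weights that no full tree with irreducible arities has, then $Q$ is above tree line.
\end{enumerate}
\end{lemma}

\subsection{Blocks and Shapes}

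We use the rectangle packing picture of \cite{packing}, for channels that are all $p$-ary or $q$-ary.
Prescribe a length for each channel.
The words having exactly these lengths are the \emph{cells}, and the set of all cells is the \emph{container}.
The cell consisting only of zeros is $\mathbf0$.

The cells that extend a given word form its \emph{block}.
The block has \emph{shape} $(i,j)$ if it leaves $i$ of the $p$-ary symbols and $j$ of the $q$-ary symbols unspecified.
It then contains $\vol(i,j)=p^iq^j$ cells.
The container is itself a block.
If its shape is $(\alpha,\beta)$, a block of shape $(i,j)$ belongs to a word of weight $p^{\alpha-i}q^{\beta-j}$.
Words are prefix-free exactly when their blocks are disjoint, so a partition of the container into blocks is a complete prefix code.

A \emph{$(p,q)$-tree} is a full tree with arities $p$ and $q$, together with a shape for its root.
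The children of a node of shape $(i,j)$ have shape $(i-1,j)$ if its arity is $p$, and $(i,j-1)$ if its arity is $q$.

Suppose that $p$ and $q$ are independent, and that a partition of a container has the same weights as a full tree with arities $p$ and $q$.
Give the root the shape of the container.
Then the leaves and the blocks have the same multiset of shapes.

\section{Trees and Signed Packings}

Throughout this section, $E$ is a finite set of shapes not containing $(0,0)$.
We study partitions into blocks with shapes in $E$ and some leftover single cells.

\subsection{What a Tree Can Leave Over}

In a tree, the leftover cells can always be regrouped into blocks with shapes in $E$.
Call a shape \emph{large} if it is coordinatewise at least some member of $E$.

\begin{lemma}[Regrouping]\label{lem:regroup}
Suppose a $(p,q)$-tree with a large root has $M$ leaves of shape $(0,0)$, $n_e$ leaves of shape $e$ for each $e\in E$, and no other leaves.
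Then there are $k_e\in\NN$ with
\[
\sum_{e\in E}k_e\vol(e)=M,
\]
and a $(p,q)$-tree with the same root shape that has $n_e+k_e$ leaves of each shape $e\in E$ and no other leaves.
\end{lemma}

\subsection{What a Prefix Code Can Leave Over}

A prefix code with enough channels is much less constrained, because negative numbers of blocks become usable.

\begin{definition}[Signed Packing]
A \emph{layer} is a disjoint union of blocks that all have one shape from $E$.
A \emph{signed $E$-packing} of a set $W$ of cells is an identity
\[
1_W=\sum_k\sigma_k1_{A_k},
\]
where the $A_k$ are layers and $\sigma_k\in\{+1,-1\}$.
The \emph{net count} $\nu(e)$ is the number of blocks of shape $e$ in the positive layers minus the number in the negative layers.
\end{definition}

\begin{lemma}[Completion]\label{lem:complete}
Let $W$ be a subset of a container $Z$ that has a signed $E$-packing with fewer than $2^g$ layers.
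Let $F$ be a container of shape $e_0\in E$.
Then $Z\times F^{2g+2}$, with each factor on its own channels, can be partitioned into exactly $|W|$ single cells and blocks with shapes in $E$.
For each $e\in E\setminus\{e_0\}$, the number of blocks of shape $e$ is congruent to $-\nu(e)$ modulo $\vol(e_0)$.
\end{lemma}

By these two lemmas, it is enough to find a set $W$ that has a signed packing but is too small to be regrouped.
The main difficulty is that the signed sum must take only the values $0$ and $1$.

\section{Main Results}

\subsection{Many Channels}

Fix $p,q\ge2$ and put $d=pq$.
We begin with the idea of the construction.
Take $d+1$ pairs of symbols $(x_l,y_l)\in\ZZ_p\times\ZZ_q$ and let $\zeta_l=[x_l=y_l=0]$.
Each $\zeta_l$ has mean $1/d$, so $1-\sum_l\zeta_l$ has negative mean.
This is the saving that a tree cannot reproduce.
To obtain an indicator function we must add the remaining terms of
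\begin{equation}\label{eq:incl}
\prod_l(1-\zeta_l)=1-\sum_l\zeta_l+\sum_{|I|\ge2}(-1)^{|I|}\prod_{l\in I}\zeta_l .
\end{equation}
We supply each such term by a signed combination of four blocks with total volume zero.
Its negative parts are absorbed by blocks that the set has to contain in any case.

Let $\mathcal I$ consist of all subsets of $\ZZ_{d+1}$ with at least two elements, together with one further index $*$.
Define a container $X$ with the following $p$-ary channels.
\begin{itemize}
\item There are $d+2$ \emph{core} channels of length $1$, with symbols $x_\bullet,x_0,\dots,x_d$.
\item For each $I\in\mathcal I$ there are two \emph{private} channels $(I,+)$ and $(I,-)$. Their lengths are $|I|-2$ and $|I|-1$ if $I\ne*$, and both are $d$ if $I=*$.
\item There is one \emph{spare} channel of length $d$.
\end{itemize}
Let $m>d$ be the total length of these channels.

The \emph{span} of a set of channels is the block of cells that are zero in all other channels.
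Let $X_0$ be the span of the core channels.
For $I\ne*$, let
\begin{align*}
K_I^+&=\text{span of }(I,+),\ x_\bullet,\text{ and all }x_l\text{ with }l\in\ZZ_{d+1}\setminus I,\\
K_I^-&=\text{span of }(I,-)\text{ and all }x_l\text{ with }l\in\ZZ_{d+1}\setminus I.
\end{align*}
Let $K_*^\pm$ be the span of $(*,\pm)$.
Each of these blocks contains $\mathbf0$ and has exactly $d$ unspecified symbols.

Define $Y$, $Y_0$ and $L_I^\pm$ in the same way with $q$-ary channels, except that the names $L_I^+$ and $L_I^-$ are interchanged when $I\ne*$ and $|I|$ is odd.
Put
\[
\phi_I=1_{K_I^+}-1_{K_I^-},\qquad \psi_I=1_{L_I^+}-1_{L_I^-}.
\]

The sets $L_I^\sigma\setminus Y_0$ are pairwise disjoint, since $L_I^\sigma\setminus Y_0$ consists of cells that are nonzero in its own private channel and in no other private channel.
For $y\in Y$, let $y'$ be $y$ with its spare channel set to zero, and define
\[
K(y)=\begin{cases}K_I^{-\sigma}&\text{if }y'\in L_I^\sigma\setminus Y_0,\\ K_*^+&\text{if there is no such }(I,\sigma).\end{cases}
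\]
Symmetrically, $L(x)=L_I^{-\tau}$ if $x'\in K_I^\tau\setminus X_0$, and $L(x)=L_*^+$ if there is no such $(I,\tau)$.

Finally, let $h$ vanish outside $X_0\times Y_0$, and on $X_0\times Y_0$ let
\[
h=[x_\bullet\ne0][y_\bullet\ne0]\Bigl(1-\sum_{l\in\ZZ_{d+1}}\zeta_l\Bigr).
\]
Our set is defined by the function
\begin{align}
w(x,y)={}&h(x,y)+\sum_{I\in\mathcal I}\phi_I(x)\psi_I(y)\nonumber\\
&+[x\in K(y)\setminus\{\mathbf0\}]+[y\in L(x)\setminus\{\mathbf0\}].\label{eq:w}
\end{align}

\begin{theorem}\label{thm:set}
The function $w$ is the indicator of a set $W\subseteq X\times Y$ with
\[
|W|=(p^d-1)q^m+(q^d-1)p^m-(p-1)(q-1)p^dq^d .
\]
For $E=\{(0,m),(d,d),(m,0)\}$, this set has a signed $E$-packing with fewer than $2^{d+3}$ layers and $\nu(0,m)=\nu(m,0)=-1$.
\end{theorem}

A tree with the corresponding numbers of blocks turns out to leave over at least $(p^d-1)q^m+(q^d-1)p^m$ cells, which is more than $|W|$.
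This gives our main theorem.

\begin{theorem}\label{thm:many}
Let $p$ and $q$ be independent.
Suppose every entry of $Q$ has the form $p^uq^v$ with $u,v\in\NN$, and each of $p$ and $q$ occurs in $Q$ at least $2^{pq+3}$ times.
Then $Q$ is above tree line.
\end{theorem}

\subsection{Few Channels}

Theorem~\ref{thm:many} needs many channels of both sizes, as we now show.
Write $q$ as a product of powers of distinct primes, and let $\rho(q)$ be the smallest of these prime powers.
Thus $\rho(q)\ge2$, and $\rho(q)=q$ when $q$ is a prime power.

\begin{theorem}\label{thm:few}
Let $p$ and $q$ be sizes occurring in $Q$, possibly equal.
Suppose $q_i=p^{u_i}q^{v_i}$ with $u_i,v_i\in\NN$ for every $i$, and at most $\rho(q)$ of the $v_i$ are nonzero.
Then every $Q$-ary prefix code has the same multiset of weights as a tree-decodable code that uses only one $p$-ary and one $q$-ary channel.
In particular, $Q$ is below tree line.
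\end{theorem}

We outline the proof.
With few $q$-ary channels, there are nested sets of $1,q,q^2,\dots$ points such that a set of $q^b$ points meets every word with $b$ symbols exactly once.
We sample the code on these sets.
The largest load on a set of $q^b$ points tells us which nodes to reserve at the $b$-th $q$-ary level of the tree.

\begin{example}
It is stated in \cite{source} that $(6,3,2)$ is below tree line, because a $6$-ary symbol splits into a binary and a ternary one.
The splitting leaves two channels of each size, and by Theorem~\ref{thm:many} such channels cannot in general be merged without loss.
The statement is nevertheless true, by Theorem~\ref{thm:few}.
\end{example}

\subsection{Binary and Ternary Channels}

For $(p,q)=(2,3)$, a smaller set shows that the bound in Theorem~\ref{thm:few} is exact.
Index the positions of $z\in\{0,1\}^4$ by $0,\dots,3$.
Let $\bar z$ be the complement of $z$, let $\mathbf e_c$ be the $c$-th unit vector, and add vectors modulo $2$.
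For $z$ with an even number of ones, define $c(z)=c(\bar z)$ by
\[
c(0000)=0,\ \ c(1010)=1,\ \ c(1001)=2,\ \ c(1100)=3.
\]
Put
\[
V_z=\begin{cases}\{z\}&\text{if $z$ is odd},\\
\{\bar z,\ z+\mathbf e_{c(z)},\ \bar z+\mathbf e_{c(z)}\}&\text{if $z$ is even},\end{cases}
\]
where even and odd refer to the number of ones.
For $y\in\ZZ_3^4$, let $z(y)$ be the indicator vector of its nonzero positions, and define
\begin{equation}\label{eq:163}
W=\{(x,y)\in\ZZ_2^4\times\ZZ_3^4: x\in V_{z(y)}\}.
\end{equation}
This set has $163$ cells and a signed packing by blocks of volumes $81$, $54$, $36$ and $8$.
However, $163$ is not a sum of such volumes.

\begin{theorem}\label{thm:ternary}
Let $s\ge32$.
Then $(2^{\times s},3^{\times t})$ is below tree line if and only if $t\le3$.
\end{theorem}

\subsection{Consequences for the Tree Line}

To draw conclusions about arbitrary tuples, we supplement the theorems with the case of three irreducible sizes.
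It is handled by a variant of the three-channel interweave in \cite{yao,source}, a pattern that also underlies non-natural covering systems of the integers \cite{korec}.

\begin{proposition}\label{prop:three}
If $Q$ has at least three distinct irreducible sizes, then $Q$ is above tree line.
\end{proposition}

\begin{table}
\centering
\caption{Positions of Some Tuples}
\label{tab:examples}
\begin{tabular}{lll}
\toprule
Tuple & Position & Reason\\
\midrule
$(6,3,2)$ & below & Theorem~\ref{thm:few}\\
$(8,16,32)$ & above & Proposition~\ref{prop:three}\\
$(2^{\times s},3^{\times3})$, any $s\ge1$ & below & Theorem~\ref{thm:few}\\
$(2^{\times32},3^{\times4})$ & above & Theorem~\ref{thm:ternary}\\
$(2^{\times32},5^{\times4})$ & below & Theorem~\ref{thm:few}\\
$(2^{\times8192},5^{\times8192})$ & above & Theorem~\ref{thm:many}\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}\label{cor:all}
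\begin{enumerate}
\item If the entries of $Q$ are not all powers of one integer, then repeating every channel sufficiently often gives a tuple above tree line.
\item A tuple with at most three channels is above tree line if and only if it has three distinct irreducible sizes.
\item For independent $p$ and $q$, there is an integer $N(p,q)$ such that $(p^{\times s},q^{\times s})$ is above tree line exactly when $s\ge N(p,q)$. It satisfies
\[
\max\{\rho(p),\rho(q)\}<N(p,q)\le2^{pq+3}.
\]
\item The set of integer solutions of $\prod_iq_i^{k_i}=1$ does not determine whether $Q$ is above tree line.
\end{enumerate}
\end{corollary}

Separability is defined in \cite{source} through equations between products of the $q_i$.
By the last part, neither it nor any relaxation defined through such equations characterizes the tree line.
Table~\ref{tab:examples} collects some examples.

\section{Concluding Remarks}\label{sec:end}

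Two independent alphabet sizes are enough to make tree-decodable codes suboptimal, provided that each size has many channels.
With few channels of either size, trees lose nothing.

Three questions remain.
First, our bounds on $N(p,q)$ are far apart, and the only exact threshold we have is the number of ternary channels in Theorem~\ref{thm:ternary}.
Second, we have not settled tuples with two irreducible sizes that are powers of a common integer, such as $4$ and $8$, beyond the range of Theorem~\ref{thm:few}.
This is the only case left open when every channel may be repeated arbitrarily often.
Third, we show that trees lose a positive amount, but we do not estimate how large the loss can be.

\appendices

\section{Proof of Lemma~\ref{lem:weights}}

\begin{IEEEproof}
The expected descriptive length depends only on the weights, which gives the first part.

For the second part, give each codeword $\mathbf c$ of the complete code the probability $\|\mathbf c\|^{-1}$.
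The code then meets the entropy bound.
A tree-decodable code that also met the bound would have the same weights.
Its Kraft sum would be $1$, so its tree would be full.
A node whose arity is a product of irreducible sizes can be replaced by a full subtree with these arities on successive levels, without changing the weight of any leaf.
This contradicts the hypothesis.

Finally, an optimal tree-decodable code exists, because only finitely many weights lie below any given bound.
It is strictly longer than the given prefix code.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:regroup}}

\begin{IEEEproof}
Each leaf of shape $(0,0)$ has a lowest ancestor $v$ of large shape.
All children of $v$ have the same shape, so none of them is large, and hence no proper descendant of $v$ is large.
Thus every leaf below $v$ has shape $(0,0)$.
Since the tree is full, the number of these leaves is the volume of the shape of $v$.

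Choose $e\in E$ that is coordinatewise at most the shape of $v$.
Replace the subtree at $v$ by a full subtree whose leaves all have shape $e$; their total volume is the same.
The subtrees at distinct such nodes $v$ are disjoint, so we can do this for all of them.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:complete}}

\begin{IEEEproof}
Put $F_0=\{\mathbf0\}$ and $F_1=F\setminus\{\mathbf0\}$.
For a vertex $v$ of the cube $\{0,1\}^{2g+2}$, let $F_v=\prod_kF_{v_k}$.
These sets partition $F^{2g+2}$ and have two properties.
\begin{itemize}
\item Modulo $\vol(e_0)$, the size $|F_v|$ is $1$ if $v$ is even and $-1$ if $v$ is odd.
\item If $v$ and $v'$ are adjacent and $z\in Z$, then $\{z\}\times(F_v\cup F_{v'})$ is a disjoint union of blocks of shape $e_0$. Indeed, one factor is all of $F$, and we may split the other factors into cells.
\end{itemize}
For $\omega\in\{0,1\}^{2g+1}$, let $\omega^{\mathrm{ev}}$ and $\omega^{\mathrm{od}}$ be the even and the odd vertex obtained by appending one bit.

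Give $W$ and the negative layers distinct labels $u\in\{0,1\}^g$, with $W$ receiving the zero label.
Assign to the set labelled $u$ the vertex $(u,0^g,0)^{\mathrm{ev}}$.
Give the positive layers distinct labels $u'\in\{0,1\}^g$, and assign to the layer labelled $u'$ the vertex $(0^g,u',1)^{\mathrm{od}}$.

For each of these sets $A$, with vertex $v$, place $A\times F_v$ in the container.
The placed sets are disjoint because their vertices differ.
The set $W$ has the zero vertex, so it contributes $|W|$ cells.
A block in a layer contributes $|F_v|$ blocks of its own shape.
By the first property, the number of placed blocks of shape $e$ is congruent to $-\nu(e)$.

It remains to cover the rest by blocks of shape $e_0$.
Fix $z\in Z$, and call a vertex \emph{occupied} if its set contains $z$.
By the second property, it suffices to find a perfect matching of the unoccupied vertices.
The identity $1_W=\sum_k\sigma_k1_{A_k}$ says that there are equally many occupied even and odd vertices.
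Pair them arbitrarily.

For a pair with labels $u$ and $u'$, take a path in $\{0,1\}^{2g+1}$ of the form
\[
(u,0^g,0)\to\cdots\to(u,u',0)\to(u,u',1)\to\cdots\to(0^g,u',1),
\]
which changes only the middle $g$ bits in its first part and only the first $g$ bits in its last part.
A vertex of this path reveals $u$ if its last bit is $0$, and reveals $u'$ otherwise.
Hence the paths of different pairs are disjoint.

Along a path $\omega_0,\dots,\omega_\ell$, match $\omega_k^{\mathrm{od}}$ with $\omega_{k+1}^{\mathrm{ev}}$ for $0\le k<\ell$.
These two vertices have the same appended bit, so they are adjacent.
Above the path, only the occupied vertices $\omega_0^{\mathrm{ev}}$ and $\omega_\ell^{\mathrm{od}}$ are left unmatched.
For every $\omega$ on no path, match $\omega^{\mathrm{ev}}$ with $\omega^{\mathrm{od}}$.
This is the required matching.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:set}}

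\begin{IEEEproof}
We first show that $w$ takes only the values $0$ and $1$.
Call the last two terms of \eqref{eq:w} the \emph{row term} and the \emph{column term}, in that order.

If the spare channel of $y$ is nonzero, then $y$ lies neither in $Y_0$ nor in any $L_I^\sigma$.
Only the row term survives, and $w\in\{0,1\}$.
The same argument applies if the spare channel of $x$ is nonzero.
So assume that both spare channels are zero.

Call $x$ \emph{active} if it lies in some $K_I^\tau\setminus X_0$, and likewise for $y$.
Every nonzero cell of $K_*^\pm$ or $L_*^\pm$ is active.

\emph{Case 1: neither is active.}
Then $K(y)=K_*^+$ and $L(x)=L_*^+$, so the row and column terms vanish.
If $x\notin X_0$, then $x$ lies in no $K_I^\tau$, and $w=0$.
Similarly, $w=0$ if $y\notin Y_0$.
On $X_0$ and $Y_0$ we have $\phi_*=\psi_*=0$, and for $I\ne*$,
\begin{align*}
\phi_I(x)&=[x_\bullet\ne0]\prod_{l\in I}[x_l=0],\\
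\psi_I(y)&=(-1)^{|I|}[y_\bullet\ne0]\prod_{l\in I}[y_l=0].
\end{align*}
By \eqref{eq:incl}, $w=[x_\bullet\ne0][y_\bullet\ne0]\prod_l(1-\zeta_l)\in\{0,1\}$.

\emph{Case 2: exactly one is active.}
The argument is symmetric, so let $y\in L_I^\sigma\setminus Y_0$ and let $x$ be inactive.
Then $h=0$, $\psi_I(y)=\sigma$, and $\psi_J(y)=0$ for $J\ne I$.
The sum over $\mathcal I$ and the row term add up to
\[
\sigma\phi_I(x)+[x\in K_I^{-\sigma}\setminus\{\mathbf0\}]=[x\in K_I^\sigma\setminus\{\mathbf0\}].
\]
The column term is $[y\in L_*^+\setminus\{\mathbf0\}]$, which is zero unless $I=*$.
If $I=*$, the displayed quantity is zero because $x$ is inactive.
So $w\in\{0,1\}$.

\emph{Case 3: both are active.}
Let $x\in K_I^\tau\setminus X_0$ and $y\in L_J^\sigma\setminus Y_0$.
If $I\ne J$, every term vanishes.
If $I=J$, then $h=0$, the sum over $\mathcal I$ is $\sigma\tau$, and the row and column terms both equal $[\sigma\ne\tau]$.
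So $w=1$.

Thus $w=1_W$ for a set $W$.
Each $\phi_I$ sums to zero.
The row and column terms sum to $(p^d-1)q^m$ and $(q^d-1)p^m$.
The function $h$ sums to
\[
(p-1)(q-1)p^dq^d\bigl(pq-(d+1)\bigr)=-(p-1)(q-1)p^dq^d .
\]
This gives the formula for $|W|$.

We now read off the signed packing.
The function $h$ is a signed sum of $d+2$ layers of shape $(d,d)$.
Each product $\phi_I\psi_I$ is a signed sum of four blocks of shape $(d,d)$.
The row term equals
\[
[x\in K(y)]-[x=\mathbf0].
\]
Since $K(y)$ does not depend on the spare channel of $y$, whose length is $d$, the set $\{(x,y):x\in K(y)\}$ is a layer of shape $(d,d)$.
The set $\{\mathbf0\}\times Y$ is a single block of shape $(0,m)$.
In the same way, the column term is a layer of shape $(d,d)$ minus a single block of shape $(m,0)$.
So $\nu(0,m)=\nu(m,0)=-1$.
Since $|\mathcal I|=2^{d+1}-d-1$, the number of layers is
\[
(d+2)+4|\mathcal I|+4=2^{d+3}-3d+2<2^{d+3}.
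\]
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:many}}

\begin{IEEEproof}
Apply Lemma~\ref{lem:complete} to the set of Theorem~\ref{thm:set}, with $g=d+3$ and $e_0=(d,d)$.
For $F$, take one $p$-ary and one $q$-ary channel, each of length $d$.
The number of channels of each size is at most
\[
(d+2)+2|\mathcal I|+1+(2d+8)=2^{d+2}+d+9\le2^{d+3}.
\]
So we obtain a complete $Q$-ary prefix code, with any further channels left unused.
It consists of $|W|$ cells and of blocks with shapes in $E$.
The numbers $n_{(0,m)}$ and $n_{(m,0)}$ of blocks of these two shapes are both congruent to $1$ modulo $p^dq^d$.

The irreducible sizes of $Q$ are $p$ and $q$.
By Lemma~\ref{lem:weights} and independence, it suffices to show that no $(p,q)$-tree whose root has the shape of the container has these shapes at its leaves.
Suppose one does.
Lemma~\ref{lem:regroup} gives integers $k_e\ge0$ and a $(p,q)$-tree $T$ with $n_e+k_e$ leaves of each shape $e\in E$ and no others.

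We claim that the number of leaves of $T$ of shape $(0,m)$ is divisible by $p^d$.
Each such leaf has a lowest ancestor $v$ whose first coordinate is at least $d$.
Then $v$ has shape $(d,j)$ with $j\ge m$, and all its children have shape $(d-1,j)$.
The only shape in $E$ with first coordinate less than $d$ is $(0,m)$.
So all leaves below $v$ have this shape, and there are $p^dq^{j-m}$ of them.
The subtrees at distinct such nodes are disjoint, which proves the claim.

It follows that $k_{(0,m)}\equiv-1\pmod{p^d}$, so $k_{(0,m)}\ge p^d-1$.
Symmetrically, $k_{(m,0)}\ge q^d-1$.
Therefore
\[
|W|=\sum_ek_e\vol(e)\ge(p^d-1)q^m+(q^d-1)p^m,
\]
which contradicts Theorem~\ref{thm:set}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:few}}

\begin{IEEEproof}
Identify the $i$-th alphabet with $\ZZ_p^{u_i}\times\ZZ_q^{v_i}$, and split the $i$-th channel into a $p$-ary and a $q$-ary channel accordingly.
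This preserves weights and prefix-freeness.
So we may assume that the code has only $p$-ary channels and $t\le\rho(q)$ channels of size $q$.
Let $a(\mathbf c)$ and $b(\mathbf c)$ be the total numbers of $p$-ary and $q$-ary symbols in a codeword $\mathbf c$, and let $B=\max_{\mathbf c}b(\mathbf c)$.

\emph{Step 1: nets.}
We use the polynomial form of the construction in \cite{faure,niederreiter}.
Let $R$ be the product of the finite fields whose orders are the prime powers in the factorization of $q$, and identify $\ZZ_q$ with $R$ as a set.
Since $t\le\rho(q)$, there are $\gamma_0,\dots,\gamma_{t-1}\in R$ whose pairwise differences are units.
Let $R_b$ be the set of polynomials in $R[\xi]$ of degree less than $b$, with $R_0=\{0\}$.

Say that $f\in R_B$ \emph{matches} $\mathbf c$ if, for every $i\in\ZZ_t$, the $i$-th $q$-ary string of $\mathbf c$ is a prefix of the sequence of coefficients of $f$ in increasing powers of $\xi-\gamma_i$.
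Let these strings have lengths $\ell_i$.
By the Chinese remainder theorem, matching $\mathbf c$ prescribes the residue of $f$ modulo $\prod_i(\xi-\gamma_i)^{\ell_i}$, a monic polynomial of degree $b(\mathbf c)$.

A \emph{net of level $b$} is a coset of $R_b$ in $R_B$.
We have the following.
\begin{itemize}
\item A net of level $b(\mathbf c)$ contains exactly one polynomial that matches $\mathbf c$.
\item A net of level $b+1$ is a disjoint union of $q$ nets of level $b$, and the nets of level $0$ are single polynomials.
\end{itemize}

\emph{Step 2: profiles.}
The \emph{profile} of a finite multiset $A$ of non-negative integers is the function
\[
\Pi_A(a)=\sum_{\ell\in A,\ \ell\le a}p^{-\ell},\qquad a\in\NN .
\]
Profiles are exactly the non-negative, non-decreasing, eventually constant functions $\Pi$ with $p^a\Pi(a)\in\ZZ$ for all $a$.
Hence sums and pointwise maxima of finitely many profiles are profiles.

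We need Kraft's construction for forests.
Consider infinite $p$-ary trees whose roots lie at the depths listed in $A$, and suppose $\Pi_{A'}\le\Pi_A$ pointwise.
Then we can choose distinct nodes at the depths listed in $A'$, none below another.
Indeed, choose them in order of increasing depth.
The forest has $p^a\Pi_A(a)$ nodes at depth $a$, and the choices at depths up to $a$ use up only $p^a\Pi_{A'}(a)$ of them.

\emph{Step 3: loads.}
Let $H_b$ be the profile of the numbers $a(\mathbf c)$ over the codewords with $b(\mathbf c)=b$.
For a net $N$, let $G_b^N$ be the profile of the numbers $a(\mathbf c)$ over all pairs $(f,\mathbf c)$ such that $f\in N$, $f$ matches $\mathbf c$, and $b(\mathbf c)>b$.
Define the profile
\[
G_b=\max\{G_b^N: N\text{ is a net of level }b\}.
\]
Then $G_B=0$.
We claim that
\begin{equation}\label{eq:loads}
H_0+G_0\le1,\qquad H_{b+1}+G_{b+1}\le qG_b\quad(0\le b<B).
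\end{equation}

Two codewords matched by the same $f$ are not prefix-free in any $q$-ary channel.
So the $p$-ary parts of all the codewords matched by $f$ are pairwise prefix-free.
The Kraft inequality gives $H_0+G_0^{\{f\}}\le1$ for every $f$, which is the first inequality.

For the second, split a net $N$ of level $b+1$ into nets $N_0,\dots,N_{q-1}$ of level $b$.
Each codeword with $b(\mathbf c)=b+1$ is matched by exactly one member of $N$.
Hence
\[
H_{b+1}+G_{b+1}^N=G_b^N=\sum_{k\in\ZZ_q}G_b^{N_k}\le qG_b .
\]
Taking the maximum over $N$ proves \eqref{eq:loads}.

\emph{Step 4: the tree.}
We build the tree in stages $b=0,\dots,B$, measuring the depth of a node by its number of $p$-ary ancestors.
At the start of stage $b$ we have a set of open nodes, each with $b$ ancestors of arity $q$, whose depths have profile at least $H_b+G_b$.
For $b=0$ the root alone will do, by \eqref{eq:loads}.

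By Step 2, $p$-ary branching below the open nodes yields two groups of nodes, with profiles $H_b$ and $G_b$, none below another.
Make the first group the leaves for the codewords with $b(\mathbf c)=b$.
Give each node of the second group arity $q$ and $q$ children.
These children have profile $qG_b$, so by \eqref{eq:loads} they can serve as the open nodes of the next stage.

At the end, delete all branches that lead to no codeword.
The leaf for $\mathbf c$ has weight $p^{a(\mathbf c)}q^{b(\mathbf c)}=\|\mathbf c\|$.
Lemma~\ref{lem:weights} completes the proof.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:ternary}}

\begin{IEEEproof}
The case $t\le3$ follows from Theorem~\ref{thm:few}.
For $t\ge4$, consider the set $W$ in \eqref{eq:163} and let
\[
E=\{(0,4),(1,3),(2,2),(3,0)\}.
\]

Write $[x\in V_z]$ as a multilinear polynomial in the eight variables $x_i,z_i\in\{0,1\}$.
We claim that the degrees in $(x,z)$ of each of its monomials are coordinatewise at most one of
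\begin{equation}\label{eq:degrees}
(4,0),\quad(3,1),\quad(2,2),\quad(1,4).
\end{equation}
For $A\subseteq\ZZ_4$, put $\chi_A(x)=(-1)^{\sum_{i\in A}x_i}$ and $M_A(z)=\sum_{x\in V_z}\chi_A(x)$.
Then
\[
[x\in V_z]=\frac1{16}\sum_AM_A(z)\chi_A(x).
\]
Since $\chi_A$ has degree $|A|$, it suffices to show that $M_A$ has degree at most $4-|A|$ whenever $|A|\ge2$.

For odd $z$ we have $M_A(z)=\chi_A(z)$.
For even $z$,
\[
M_A(z)=\chi_A(z)\Bigl((-1)^{|A|}+\bigl(1+(-1)^{|A|}\bigr)(-1)^{[c(z)\in A]}\Bigr).
\]
Let $\bar A=\ZZ_4\setminus A$.
For $|A|=3$ and $|A|=4$, these formulas give $M_A=-\chi_{\bar A}$, as required.
For $|A|=2$, they give $M_A=-\chi_{\bar A}+4f$, where $f$ vanishes on odd vectors and
\[
f(z)=\chi_{\bar A}(z)\,[c(z)\in\bar A]\quad\text{for even }z.
\]

We have $f(\bar z)=f(z)$, so the Fourier coefficients of $f$ of degrees $1$ and $3$ vanish.
As $f$ is supported on even vectors, its coefficient of degree $4$ is proportional to $\sum_zf(z)$.
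The four vectors used to define $c$ have supports
\[
S_0=\emptyset,\quad S_1=\{0,2\},\quad S_2=\{0,3\},\quad S_3=\{0,1\}.
\]
For $\{i,l\}=\{0,1\},\{0,2\},\{0,3\},\{1,2\},\{1,3\},\{2,3\}$, the symmetric difference of $S_i$ and $S_l$ is, respectively,
\[
\{0,2\},\ \{0,3\},\ \{0,1\},\ \{2,3\},\ \{1,2\},\ \{1,3\}.
\]
In each case it contains exactly one of $i$ and $l$.
So for $\bar A=\{i,l\}$, the function $f$ has opposite signs on the two complementary pairs in its support, and $\sum_zf(z)=0$.
Thus $f$ has degree at most $2$, and the claim follows.

By M\"obius inversion, the coefficient of a monomial in $k$ variables is an integer of absolute value at most $2^k$.
The absolute values therefore sum to at most $3^8<2^{13}$.
Now substitute $z_i=[y_i\ne0]$.
A monomial bounded by the first, second, third or fourth pair in \eqref{eq:degrees} becomes the indicator of a layer of shape $(0,4)$, $(1,3)$, $(2,2)$ or $(3,0)$, respectively.
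So $W$ has a signed $E$-packing with fewer than $2^{13}$ layers.

Apply Lemma~\ref{lem:complete} with $g=13$ and $e_0=(3,0)$, taking for $F$ one binary channel of length $3$.
We get a complete prefix code on $4+28=32$ binary and four ternary channels, consisting of $|W|$ cells and of blocks with shapes in $E$.
Of the vectors $y\in\ZZ_3^4$, there are $40$ with $z(y)$ odd and $41$ with $z(y)$ even.
Hence $|W|=40+3\cdot41=163$.

If a full tree with arities $2$ and $3$ had the same weights, Lemma~\ref{lem:regroup} would give
\[
163=81k_0+54k_1+36k_2+8k_3,\qquad k_0,\dots,k_3\in\NN .
\]
Parity forces $k_0=1$.
Reducing $82=54k_1+36k_2+8k_3$ modulo $4$ forces $k_1=1$.
But $28=36k_2+8k_3$ has no solution in $\NN$.
By Lemma~\ref{lem:weights}, the tuple is above tree line.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:three}}

\begin{IEEEproof}
Let $p<q<r$ be the three smallest irreducible sizes, and use one channel of each.
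Take the pairwise prefix-free words
\[
(0,y,\epsilon),\qquad(\epsilon,0,0),\qquad(x,\epsilon,z)
\]
for all nonzero symbols $x$, $y$ and $z$.
These are $q-1$ words of weight $pq$, one of weight $qr$, and $(p-1)(r-1)$ of weight $pr$.
Complete the code with words of weight $pqr$.

Suppose a full tree with irreducible arities has the same weights.
The path to a leaf of weight $pq$ has at least two internal nodes, each of arity at least $p$.
So the root has arity $p$ or $q$.
We use repeatedly that an irreducible size is not a product of two or more arities.

Suppose the root has arity $p$.
The leaves of weight $pq$ must be children of root children of arity $q$.
Those of weight $pr$ must be children of root children of arity $r$, and they need at least $\lceil(p-1)(r-1)/r\rceil=p-1$ of these.
So every child of the root has arity $q$ or $r$.
The leaf of weight $qr$ lies below one of them.
Then $r$ or $q$ is a product of arities that includes $p$, which is impossible.

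Suppose the root has arity $q$.
The leaves of weight $pq$ need at least $(q-1)/p$ root children of arity $p$, and the leaf of weight $qr$ needs one of arity $r$.
No leaf of weight $pr$ lies below any of these children, since otherwise $r$ or $p$ would be a product of arities that includes $q$.
The leaves below one child of the root have Kraft sum $1/q$.
So the root has at least
\[
\frac{q-1}p+1+\frac{q(p-1)(r-1)}{pr}=q+\Bigl(1-\frac1p\Bigr)\Bigl(1-\frac qr\Bigr)>q
\]
children, a contradiction.
Lemma~\ref{lem:weights} completes the proof.
\end{IEEEproof}

\section{Proof of Corollary~\ref{cor:all}}

\begin{IEEEproof}
1) Repeating channels does not change the irreducible sizes.
If there are at least three of them, use Proposition~\ref{prop:three}.
Otherwise, since the entries are not all powers of one integer, there are exactly two and they are independent.
Then use Theorem~\ref{thm:many}.

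2) Proposition~\ref{prop:three} gives one direction.
If there is one irreducible size, apply Theorem~\ref{thm:few} with all $v_i=0$.
If there are two, say $p$ and $q$, then a channel of size $p$ has $v_i=0$.
So at most $2\le\rho(q)$ of the $v_i$ are nonzero, and Theorem~\ref{thm:few} applies again.

3) Adding a channel whose size is already present creates no new multiset of weights for trees, and keeps every prefix code available.
So a tuple above tree line stays above it.
The two bounds follow from Theorems~\ref{thm:many} and~\ref{thm:few}, the latter applied with $p$ and $q$ in either order.

4) For both $(2^{\times32},3^{\times4})$ and $(2^{\times32},5^{\times4})$, the solutions are the vectors whose first $32$ entries sum to zero and whose last four entries sum to zero.
The first tuple is above tree line by Theorem~\ref{thm:ternary}, and the second is below it by Theorem~\ref{thm:few}.
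\end{IEEEproof}

\end{document}
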